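\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ang}[1]{\langle #1\rangle}
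\newcommand{\vreg}{\textup{Val-Reg}}
\newcommand{\sreg}{\textup{Sec-Reg}}
\newcommand{\breg}{\textup{Block-Reg}}
\newcommand{\Reg}{\textup{Reg}}
\newcommand{\Sh}{\mathsf{Sh}}

\title{Online Min-Max Optimization: Securing the\\ Cumulative Saddle Value Without Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when one player of an online min-max problem can secure the value of the cumulative game without help from the other. For every class of $\alpha$-min-max exponentially concave (min-max EC) payoffs in dimension $d$, the minimax regret against this value, facing an arbitrary opponent who moves first, is $\delta T\pm O(\frac d\alpha\log T)$. The coefficient $\delta$ is the value of a one-round game, and it equals the amount by which the saddle value fails to be concave on the convex hull of the class. The upper bound uses one gradient per round and no Lipschitz constant. Against an unobserved opponent we obtain a dichotomy: either one switch of action forces linear regret, or $S$ switches cost $O((S+1)\frac d\alpha\log T)$. Two-player portfolio selection has $\delta=0$ for every compact convex set of price manipulations. With $N$ assets, its minimax regret under a hidden fixed manipulation lies between the unmanipulated minimax regret and $(N-1)\ln(T+1)+\ln4$, and for $N=2$ it equals the former at every horizon. Finally, for general strongly convex-strongly concave payoffs, we find a sharp threshold on the length of the time blocks whose values can be secured.
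\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a player who faces losses $g_1,\dots,g_T$ is judged by the static regret
\[
\sum_{t=1}^T g_t(x_t)-\min_{x\in\cx}\sum_{t=1}^T g_t(x).
\]
For $\alpha$-exponentially concave losses in dimension $m$, it can be kept to $O(\frac m\alpha\log T)$ with no bound on the gradients \citep{HAK07}. This extends the universal portfolio theorem of \citet{Cover91}. The guarantee holds whatever anyone else does.

In online min-max optimization, player 1 picks $x_t\in\cx$, player 2 picks $y_t\in\cy$, and the first pays $f_t(x_t,y_t)$ to the second. The counterpart of the best fixed decision is a \emph{cumulative saddle point} $(x',y')$ of $F_T=\sum_{t\le T}f_t$. The counterpart of its loss is the \emph{cumulative value}
\[
\val(F_T)=\min_{x\in\cx}\max_{y\in\cy}F_T(x,y).
\]
Neither of them appears in the individual regrets
\[
\Reg^1_T=\max_{x}\sum_{t=1}^T\big[f_t(x_t,y_t)-f_t(x,y_t)\big],\qquad
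\Reg^2_T=\max_{y}\sum_{t=1}^T\big[f_t(x_t,y)-f_t(x_t,y_t)\big].
\]

\citet{CWX18} and \citet{CAWX19} showed that players who choose their actions \emph{jointly} can match the cumulative value up to $\widetilde O(\sqrt T)$, and up to $O(\log T)$ under strong convexity-strong concavity. They also showed that this goal conflicts with small individual regrets, which led \citet{ZZLZ22} to dynamic benchmarks. \citet{VB26} returned to the cumulative saddle point. They introduced min-max EC payoffs and bounded the static duality gap $\sum_t[f_t(x_t,y')-f_t(x',y_t)]$ by $O(d\log T)$. Their motivating example is an investor who wants to compete with the best fixed portfolio under the best fixed manipulation of prices.

These results do not give the investor that guarantee. A manipulator will not take part in a joint algorithm, and the static duality gap adds two terms, one per player, that may cancel. We ask when \emph{one} player can secure $\val(F_T)$, and at what rate.

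The closest earlier work is on global costs and approachability \citep{Blackwell56}. A min-max benchmark in hindsight is unattainable in general, while its concave envelope is attainable \citep{MTY09,MPS14}. Concave benchmarks, such as those of load balancing, therefore admit sublinear regret \citep{EKMM09,RST11,BS15,Kwon21}. The role of concavity below comes from this literature. Its general bounds are of order $\sqrt T$ or larger, and the faster rates we know of rest on the geometry of a finite-dimensional target set \citep{MP13,Shimkin16}. To our knowledge, no logarithmic bound was known for general classes of curved payoffs, and no sublinear bound was known for the investor above.

\subsection{Our contributions}

\paragraph{The minimax regret of a single player.}
To each class $\cf$ of payoffs we attach a number $\delta(\cf)$, defined by a one-round game. Our main result (Theorem~\ref{thm:main}) is that for \emph{every} $\alpha$-min-max EC class, the minimax regret against the cumulative value satisfies
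\[
\delta(\cf)\,T-\frac n\alpha\ln(T+1)\;\le\;R_T(\cf)\;\le\;\delta(\cf)\,T+\frac m\alpha\ln(T+1)+\frac{\ln2}\alpha ,
\]
where $m=\dim\cx$ and $n=\dim\cy$. The upper remainder is essentially the one-player bound of \citet{HAK07}. It depends neither on $\cy$ nor on the size of $\cf$, which may be infinite-dimensional. We identify $\delta(\cf)$ as the concavity defect of the value (Theorem~\ref{thm:defect}). We then deduce that regret against an unobserved switching opponent is either at most logarithmic or linear (Theorem~\ref{thm:hidden}).

\paragraph{Two-player portfolio selection.}
We show that $\delta=0$ when player 1 divides a budget and the payoff is a monotone function of the ratios $x_i/y_i$ (Theorem~\ref{thm:ratio}). This covers the portfolio game of \citet{VB26}, power allocation against a jammer, and lottery contests. For the portfolio game we prove a version of Cover's theorem under hidden manipulation (Theorem~\ref{thm:cover}). Its leading term is optimal within a factor of two for every manipulation set. For two assets we find the minimax regret exactly.

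\paragraph{Games with a positive defect.}
For general strongly convex-strongly concave payoffs, we split time into blocks that are a fraction $\rho$ of the elapsed time. The sum of the block values can be secured against every fixed opponent if $\rho\kappa<1$, and cannot if $\rho\kappa>1$, where $\kappa$ measures the coupling between the players (Theorem~\ref{thm:blocks}). We also answer a question of \citet{VB26}: their dynamic saddle point regret cannot be made sublinear without advance knowledge of $(x',y')$ (Proposition~\ref{prop:dsp}).

\section{Preliminaries}

The sets $\cx$ and $\cy$ are nonempty compact convex subsets of Euclidean spaces. Their dimensions are $m$ and $n$, and $d=m+n$. Uniform distributions and interiors are taken within affine hulls. A function $h$ is \emph{$\alpha$-exponentially concave} if $e^{-\alpha h}$ is concave.

\begin{definition}[Min-max EC; \citealp{VB26}]
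A function $f:\cx\times\cy\to\R$ is \emph{$\alpha$-min-max EC} if $f(\cdot,y)$ and $-f(x,\cdot)$ are $\alpha$-exponentially concave for all $x$ and $y$.
\end{definition}

\begin{assumption}\label{asmp}
$\cf$ is a nonempty class of continuous $\alpha$-min-max EC functions on $\cx\times\cy$, with $\alpha>0$. Player 1 knows $\cf$.
\end{assumption}

We assume no common bound on values or gradients. Each $P$ in the convex hull $\conv\cf$ is convex-concave, so $\val(P)=\min_x\max_yP=\max_y\min_xP$.

\subsection{The online min-max setting without cooperation}

For $t=1,\dots,T$:
\begin{itemize}
\item Player 2 announces an arbitrary $y_t\in\cy$, and player 1 then picks $x_t\in\cx$.
\item The environment, having seen both actions, picks $f_t\in\cf$.
\item Player 1 pays $f_t(x_t,y_t)$ and observes $f_t$.
\end{itemize}
The announcement models an opponent whose next action can be predicted but not controlled. Our main algorithm uses only a subgradient of $f_t(\cdot,y_t)$ at $x_t$.

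\begin{definition}[Value regret]
Let $\vreg_T=\sum_{t=1}^Tf_t(x_t,y_t)-\val(F_T)$. We write $R_T(\cf)$ for the infimum, over strategies of player 1, of its supremum over all play of player 2 and the environment.
\end{definition}

The static Nash equilibrium regret of \citet{CAWX19} is $|\vreg_T|$. We also consider a \emph{hidden} opponent, whose actions are never seen. Player 1 must then choose $x_t$ from $f_1,\dots,f_{t-1}$ alone.

\begin{definition}[Security regret]
For $S\ge0$, let
\[
\sreg_T(S)=\max_{v_1,\dots,v_T}\ \sum_{t=1}^Tf_t(x_t,v_t)-\val(F_T),
\]
where the maximum is over sequences in $\cy$ that change value at most $S$ times.
\end{definition}

Small $\sreg_T(0)$ means that the online actions protect player 1 against all fixed opponents as well as $x'$ does. In particular, it bounds player 1's own part $\sum_tf_t(x_t,y')-F_T(x',y')$ of the static duality gap.

\section{Securing the Value for Min-Max EC Functions}\label{sec:main}

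\begin{definition}[Defect]\label{def:defect}
The \emph{defect} of $\cf$ is
\[
\delta=\delta(\cf)=\sup_{u\in\cx}\ \inf_{v\in\cy}\ \sup_{y\in\cy}\ \inf_{x\in\cx}\ \sup_{f\in\cf}\ \big[f(x,y)-f(u,v)\big].
\]
\end{definition}

The defect is finite and both infima are attained (Lemma~\ref{lem:select}). Hence each action $u$ has a \emph{partner} $v(u)\in\cy$ and a \emph{response} $\sigma_u:\cy\to\cx$ such that
\begin{equation}\label{eq:response}
f(\sigma_u(y),y)\le f(u,v(u))+\delta\qquad\text{for all }y\in\cy\text{ and }f\in\cf .
\end{equation}
In words, player 1 can do as well as the pair $(u,v(u))$, up to $\delta$, against any announced action and without knowing the payoff. The defect has a second description.

\begin{theorem}\label{thm:defect}
Under Assumption~\ref{asmp},
\[
\delta(\cf)=\sup\Big\{\sum_kp_k\val(P_k)-\val\Big(\sum_kp_kP_k\Big)\Big\},
\]
where the supremum is over finite families $P_k\in\conv\cf$ and probability vectors $p$. In particular $\delta\ge0$, with equality if and only if $\val$ is concave on $\conv\cf$.
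\end{theorem}

\subsection{Performance against an announced opponent}

The set of all maps from $\cy$ to $\cx$ is infinite-dimensional, but the responses in \eqref{eq:response} are indexed by $\cx$. They need not depend continuously on $u$. What matters is that the total loss of $\sigma_u$ is at most $\max_yF_T(u,y)+\delta T$, and this upper bound inherits the curvature of the payoffs. Algorithm~\ref{alg:wr} therefore runs a mixture in the style of Cover over the responses. It includes the constant actions as well, in order to control the individual regret.

\begin{algorithm}[h]
\caption{Weighted Responses}\label{alg:wr}
\DontPrintSemicolon
\textbf{Initialize:} $\pi_1$ uniform on $\cx\times\{0,1\}$\;
\For{$t=1,2,\dots$}{
Receive $y_t$, and set $\xi_t(u,0)=u$ and $\xi_t(u,1)=\sigma_u(y_t)$\;
Play $x_t=\int\xi_t\,d\pi_t$, and observe a subgradient $g_t$ of $f_t(\cdot,y_t)$ at $x_t$\;
Set $d\pi_{t+1}=\big(1+\alpha\ang{g_t,x_t-\xi_t}\big)\,d\pi_t$\;
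}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asmp}, the following hold for every $T\ge1$.
\begin{itemize}
\item[(a)] For all $y_1,\dots,y_T\in\cy$ and $f_1,\dots,f_T\in\cf$, Algorithm~\ref{alg:wr} satisfies
\[
\vreg_T\le\delta T+\frac{m\ln(T+1)+\ln2}{\alpha}\qquad\text{and}\qquad\Reg^1_T\le\frac{m\ln(T+1)+\ln2}{\alpha}.
\]
\item[(b)] $R_T(\cf)\ge\delta T-\frac n\alpha\ln(T+1)$.
\end{itemize}
\end{theorem}

The order of the remainder in (a) cannot be improved. If $\cy$ is a point, then $\delta=0$ and $R_T$ is the ordinary minimax regret. For portfolio selection, where $\alpha=1$, this is $\frac m2\ln T+O(1)$ for fixed $m$ \citep{OC98}.

\subsection{Performance against a hidden opponent}

When the opponent is hidden, player 1 simulates one and responds to it. This pairing of a learner with a response rule follows the reduction of \citet{ABH11}. The simulated opponent uses a fixed-share update \citep{HW98,HS09}. Let $\nu_1$ be uniform on $\cy$. In round $t$, pass $y_t=\int v\,d\nu_t(v)$ to Algorithm~\ref{alg:wr}, take a supergradient $h_t$ of $f_t(x_t,\cdot)$ at $y_t$, and set
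\begin{equation}\label{eq:share}
d\widetilde\nu_t(v)=\big(1+\alpha\ang{h_t,v-y_t}\big)\,d\nu_t(v),\qquad\nu_{t+1}=\frac{t\,\widetilde\nu_t+\nu_1}{t+1}.
\end{equation}
Only the two partial gradients at $(x_t,y_t)$ are used, which is the feedback model of \citet{VB26}.

\begin{theorem}\label{thm:hidden}
Under Assumption~\ref{asmp}, the following hold.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg:wr} with the simulated opponent \eqref{eq:share} satisfies, for all $T$ and $S$ at once,
\[
\sreg_T(S)\le\delta T+\frac{\big(m+(S+1)(n+1)\big)\ln(T+1)+\ln2}{\alpha}.
\]
For the pairs $(x_t,y_t)$, both individual regrets and the static duality gap are at most $\big((d+1)\ln(T+1)+\ln2\big)/\alpha$.
\item[(b)] If $\delta>0$, there is $c>0$ such that, for all large $T$, every randomized strategy has $\E\,\sreg_T(1)\ge cT$ on some fixed sequence from $\cf$.
\end{itemize}
\end{theorem}

Thus no class has an intermediate minimax rate, such as $\sqrt T$, for $\sreg_T(1)$. The switch in (b) is needed. Payoffs that depend only on $y$ can have $\delta>0$, although they always give $\sreg_T(0)=0$. Theorems~\ref{thm:defect}--\ref{thm:hidden} are proved in Appendix~\ref{app:general}.

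\subsection{Two-player portfolio selection}\label{sec:portfolio}

Let $\cx=\Delta_N$ be the probability simplex, and let $\cy\subset(0,\infty)^N$ be any nonempty compact convex set. Products $x\circ y$ and ratios $x/y$ are coordinatewise. A \emph{ratio game} is a payoff $f(x,y)=\ell(x/y)$, where $\ell$ is defined on $[0,\infty)^N\setminus\{0\}$ and is nonincreasing in each coordinate.

\begin{example}\label{ex:ratio}
For $a\in(0,\infty)^N$ and $b\in\Delta_N$, the following ratio games are min-max EC.
\begin{itemize}
\item Portfolio selection with manipulated prices \citep{VB26}: $-\ln\ang{a,x/y}$, with $\alpha=1$.
\item Power allocation against a jammer: $-\sum_i\ln(1+a_ix_i/y_i)$, with $\alpha=1/N$.
\item A lottery contest over $N$ prizes: $\sum_ib_iy_i/(a_ix_i+y_i)$, with $\alpha=2$.
\end{itemize}
\end{example}

Define
\begin{equation}\label{eq:factor}
\cy^\circ=\{w\ge0:\ang{w,y}\le1\ \ \forall y\in\cy\},\qquad v(u)\in\argmax_{v\in\cy}\sum_iu_i\ln v_i,\qquad w(u)=u/v(u).
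\end{equation}
First-order optimality of $v(u)$ says exactly that $w(u)\in\cy^\circ$. The identity $u=w(u)\circ v(u)$ is the factorization of \citet{Loz69}, also known as entropy splitting \citep{CKLMS90}. It supplies the responses we need.

\begin{theorem}\label{thm:ratio}
Every class of ratio games satisfying Assumption~\ref{asmp} has $\delta=0$. A valid response is $\sigma_u(y)=w(u)\circ y/\ang{w(u),y}$.
\end{theorem}
\begin{proof}
We have $\sigma_u(y)\in\Delta_N$ and $0<\ang{w(u),y}\le1$. Hence $\sigma_u(y)/y\ge w(u)=u/v(u)$, and monotonicity gives $f(\sigma_u(y),y)\le f(u,v(u))$. So $\delta\le0$, and $\delta\ge0$ by Theorem~\ref{thm:defect}.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:hidden} therefore give logarithmic regret in all three games, with parameters that vary arbitrarily over time. Small individual regret does not give this guarantee.

\begin{example}
Let $\cy$ be the segment from $(2,1)$ to $(1,2)$. Let the returns $a_t$ be $(1,0)$ in the first half of the rounds and $(0,1)$ in the second (or positive vectors close to these). Then $x'=(\frac12,\frac12)$ and $y'=(\frac32,\frac32)$, which multiplies wealth by $1/3$ per round. Suppose the manipulator plays $(2,1)$ and then $(1,2)$. Holding $x'$ has zero individual regret, yet earns only $1/4$ per round. Theorem~\ref{thm:hidden} secures $1/3$ per round, up to an overall polynomial factor, without seeing the manipulation.
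\end{example}

For a hidden fixed manipulation we can be more precise. Let the returns $a_t\in[0,\infty)^N\setminus\{0\}$ be arbitrary, and put
\[
W_T=\min_{y\in\cy}\prod_{t=1}^T\ang{a_t,x_t/y},\qquad W_T^*=\max_{u\in\Delta_N}\min_{y\in\cy}\prod_{t=1}^T\ang{a_t,u/y}.
\]
Let $M_T(\cy)$ be the infimum, over rules that choose $x_t$ from $T$ and $a_1,\dots,a_{t-1}$, of the worst case of $\ln(W_T^*/W_T)$. When $\cy$ is a point, \citet{OC98} showed that $M_T=\ln\Sh_T$, where
\[
\Sh_T=\sum_{j\in\{1,\dots,N\}^T}\ \max_{u\in\Delta_N}\prod_{t=1}^Tu_{j_t}.
\]
For fixed $N$, $\ln\Sh_T=\frac{N-1}2\ln T+O(1)$.

\begin{theorem}\label{thm:cover}
For every nonempty compact convex $\cy\subset(0,\infty)^N$ and every $T\ge1$,
\[
\ln\Sh_T\le M_T(\cy)\le(N-1)\ln(T+1)+\ln4 .
\]
One strategy attains the upper bound for all $T$. If $N=2$, then $M_T(\cy)=\ln\Sh_T$.
\end{theorem}

With two assets, then, not knowing the manipulation adds nothing to the minimax regret, however large $\cy$ is. The proof is in Appendix~\ref{app:portfolio}.

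\section{Time-Varying Games with a Positive Defect}\label{sec:positive}

We now turn to general strongly convex-strongly concave sequences. Here later payoffs can move $y'$, and so change what player 1 should have done earlier. This effect settles a question of \citet{VB26}. With $g'_t(x,y)=f_t(x,y')-f_t(x',y)$, they consider
\[
\textup{DSP-Reg}_T=\sum_{t=1}^T\big[g'_t(x_t,y_t)-\min g'_t\big],\qquad V_T=\sum_{t=2}^T\|g'_t-g'_{t-1}\|_\infty .
\]
They give a bound of $O(\log T+\sqrt{TV_T\log T})$ when $(x',y')$ is supplied in advance, and ask whether this knowledge can be dropped.

\begin{proposition}\label{prop:dsp}
Let $T$ be even. For every randomized algorithm that sees only past payoffs, there is a sequence of $1$-strongly convex-strongly concave quadratics on $[-1,1]^2$, with coefficients in $[-1,1]$, such that $V_T=5/4$ and $\E\,\textup{DSP-Reg}_T\ge T/64$.
\end{proposition}

\begin{remark}
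The corollary in Section~3.1.1 of \citet{VB26} states that the average play of online gradient descent ascent converges to $(x',y')$. This fails for general sequences, and we do not use it. On $[-1,1]^2$, take $f_t=\frac12(x-c_t)^2-\frac12y^2$ with $c_t=\mathbf 1\{t>T/2\}$. With steps $1/t$, the iterate $x_{t+1}$ is the mean of $c_1,\dots,c_t$. Its time average tends to $(1-\ln2)/2$, whereas $x'=1/2$.
\end{remark}

A natural relaxation is to solve the game on blocks of rounds. Window benchmarks appear in constrained OCO with windows of length $o(T)$ \citep{LDPSM19}, and blocks are also used by \citet{MPS14}. Curvature allows blocks of linear length.

\begin{assumption}\label{asmp:sc}
Each $f_t$ is continuous, $\lambda$-strongly convex and differentiable in $x$, and $\mu$-strongly concave in $y$. Also $\|\nabla_xf_t\|\le L_0$ and $\|\nabla_xf_t(x,y)-\nabla_xf_t(x,v)\|\le L_{xy}\|y-v\|$. All four constants are positive, and $\kappa=L_{xy}^2/(\lambda\mu)$.
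\end{assumption}

For $\rho>0$, let $T_0=0$, $T_k=T_{k-1}+\max\{1,\lfloor\rho T_{k-1}\rfloor\}$ and $I_k=\{T_{k-1}+1,\dots,T_k\}$. For $T=T_K$, define
\[
\breg_T=\max_{y\in\cy}\sum_{t=1}^Tf_t(x_t,y)-\sum_{k=1}^K\val\Big(\sum_{t\in I_k}f_t\Big).
\]
The number of blocks satisfies $K\le1+\ln T/\ln(1+\rho/2)$.

\begin{theorem}\label{thm:blocks}
Suppose player 1 observes each past payoff.
\begin{itemize}
\item[(a)] If $\rho\kappa<1$, there is a strategy such that, under Assumption~\ref{asmp:sc} and in any dimension,
\[
\breg_T\le\frac{KL_0^2(1+\ln T)}{2\lambda(1-\rho\kappa)}=O(\log^2T).
\]
\item[(b)] If $\rho\kappa>1$, every randomized strategy has $\E\,\breg_T=\Omega(T)$ on some sequence of quadratics on $[-1,1]^2$ that satisfies Assumption~\ref{asmp:sc} with $L_0=\lambda+L_{xy}$.
\end{itemize}
\end{theorem}

The proofs for this section are in Appendix~\ref{app:positive}.

\section{Conclusion}

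For min-max EC payoffs, one number determines how much of the cumulative value a single player must give up to an arbitrary announced opponent, and the rest of the regret is logarithmic. This number is zero for two-player portfolio selection, so an investor can compete with the cumulative saddle point without observing the manipulator.

Three questions remain open. First, we have not closed the factor of two in Theorem~\ref{thm:cover} for $N\ge3$. Second, against an opponent who never switches, $\delta=0$ is sufficient but not necessary, and we have no exact criterion. Third, Algorithm~\ref{alg:wr} integrates over responses that may be hard to compute, and we do not claim that it is efficient in general.

\appendix

\section{Additional Lemmas}

We use the minimax theorem in the following form \citep{Fan53}. Let $K$ be a compact convex subset of a Euclidean space, and let $C$ be a convex subset of a real vector space. If $h:K\times C\to\R$ is continuous and convex in its first argument and concave in its second, then $\min_K\sup_Ch=\sup_C\min_Kh$.

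The next lemma is the volume argument of \citet{BK99} and \citet{HAK07}, applied to a maximum of sums.

\begin{lemma}\label{lem:volume}
Let $K$ be compact and convex of dimension $k$, and let $U$ be uniform on $K$. Let $H:K\to\R$ be continuous and a pointwise maximum of sums of $T$ functions, each of them $\alpha$-exponentially concave. Then
\[
\E\,e^{-\alpha H(U)}\ge(T+1)^{-k}e^{-\alpha\min H}.
\]
\end{lemma}
\begin{proof}
Geometric means of positive concave functions are concave, and so are minima of concave functions. Hence $G=e^{-\alpha(H-\min H)/T}$ is concave, with values in $(0,1]$. Let $G(u^*)=1$. For $s\in[0,1]$ we have $G\ge1-s$ on $(1-s)u^*+sK$, a set of probability $s^k$. Therefore
\[
\E\,G(U)^T\ge\int_0^1T(1-s)^{T-1}s^k\,ds=\binom{T+k}{k}^{-1}\ge(T+1)^{-k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tangent}
If $h$ is $\alpha$-exponentially concave and $g$ is a subgradient at $x$, then $e^{\alpha[h(x)-h(\xi)]}\le1+\alpha\ang{g,x-\xi}$ for all $\xi$.
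\end{lemma}
\begin{proof}
For $s\in(0,1]$, concavity and then the subgradient inequality give
\[
e^{-\alpha h(\xi)}-e^{-\alpha h(x)}\le\frac{e^{-\alpha h(x+s(\xi-x))}-e^{-\alpha h(x)}}{s}\le e^{-\alpha h(x)}\,\frac{e^{\alpha s\ang{g,x-\xi}}-1}{s}.
\]
Let $s\to0$.
\end{proof}

\begin{lemma}\label{lem:select}
Under Assumption~\ref{asmp}, $\delta$ is finite, and there are Borel maps $u\mapsto v(u)$ and $(u,y)\mapsto\sigma_u(y)$ satisfying \eqref{eq:response}.
\end{lemma}
\begin{proof}
Let $D(u,v,y,x)=\sup_{f\in\cf}[f(x,y)-f(u,v)]$. Any one $f\in\cf$ is bounded, so $\delta>-\infty$. Let $\bar x$ and $\bar y$ be the centroids of $\cx$ and $\cy$. Jensen's inequality and Lemma~\ref{lem:volume} with $T=1$ give
\[
f(\bar x,y)-f(u,y)\le\tfrac m\alpha\ln2,\qquad f(u,y)-f(u,\bar y)\le\tfrac n\alpha\ln2 .
\]
Taking $v=\bar y$ and $x=\bar x$ shows that $\delta\le\frac d\alpha\ln2$.

The function $D$ is lower semicontinuous, as a supremum of continuous functions. Minimizing over a compact set and taking suprema both preserve this property. So both infima in Definition~\ref{def:defect} are attained, and the sets
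\[
\Gamma_1=\{(u,v):\sup_y\min_xD(u,v,y,x)\le\delta\},\qquad\Gamma_2=\{(u,v,y,x):D(u,v,y,x)\le\delta\}
\]
are closed. The set $\Gamma_1$ projects onto $\cx$, and the projection of $\Gamma_2$ to the first three arguments contains $\Gamma_1\times\cy$. A closed subset of a product of compact metric spaces has a Borel selector over its projection \citep{KRN65}. Select $v(u)$ from $\Gamma_1$, and then $\sigma_u(y)$ from $\Gamma_2$ at $(u,v(u),y)$.
\end{proof}

\section{Proofs for Min-Max EC Functions}

\subsection{Proofs for general classes}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:defect}]
Let $\delta'$ be the supremum in the statement.

\emph{Proof that $\delta'\le\delta$.} Let $P=\sum_kp_kP_k$, and let $u$ minimize $\max_yP(\cdot,y)$. Inequality \eqref{eq:response} extends to $\conv\cf$ by averaging, so
\[
\val(P_k)=\max_y\min_xP_k(x,y)\le P_k(u,v(u))+\delta .
\]
Hence $\sum_kp_k\val(P_k)\le P(u,v(u))+\delta\le\val(P)+\delta$.

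\emph{Proof that $\delta\le\delta'$.} Fix $u\in\cx$. For a finitely supported distribution $p$ on $\conv\cf$ with mean $\bar P$, put
\[
h(v,p)=\E_{P\sim p}\big[\val(P)-P(u,v)\big].
\]
This is continuous and convex in $v$, and affine in $p$. Since $\max_v\bar P(u,v)\ge\val(\bar P)$, we have $\min_vh(v,p)\le\delta'$ for every $p$. The minimax theorem gives one $v$ such that
\[
\val(P)\le P(u,v)+\delta'\qquad\text{for all }P\in\conv\cf .
\]
Now fix $y\in\cy$. Since $\min_xP(x,y)\le\val(P)$, we have $\min_x[P(x,y)-P(u,v)]\le\delta'$ for all $P\in\conv\cf$. A second use of the minimax theorem gives one $x$ with $f(x,y)-f(u,v)\le\delta'$ for all $f\in\cf$. As $u$ and $y$ were arbitrary, $\delta\le\delta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) We first check that the algorithm is well defined. Suppose $\pi_t$ is a probability measure with a positive density with respect to $\pi_1$. Its part on $\cx\times\{0\}$ has positive mass and an interior mean. So $x_t$ is interior, and a subgradient $g_t$ exists. By Lemma~\ref{lem:tangent},
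\[
1+\alpha\ang{g_t,x_t-\xi_t}\ge e^{\alpha[f_t(x_t,y_t)-f_t(\xi_t,y_t)]}>0 .
\]
The left side has $\pi_t$-integral one, because $x_t$ is the mean of $\xi_t$. Thus $\pi_{t+1}$ is again a probability measure with a positive density.

Let $L=\sum_tf_t(x_t,y_t)$, and let $U$ be uniform on $\cx$. Multiplying the last inequality over $t$ and integrating against $\pi_1$ gives
\begin{equation}\label{eq:mass}
1\ge\tfrac12e^{\alpha L}\,\E\,e^{-\alpha\sum_tf_t(U,y_t)}+\tfrac12e^{\alpha L}\,\E\,e^{-\alpha\sum_tf_t(\sigma_U(y_t),y_t)} .
\end{equation}
Lemma~\ref{lem:volume} applied to the first term gives the bound on $\Reg^1_T$.

For the second term, put $H(u)=\max_yF_T(u,y)$. By \eqref{eq:response},
\[
\sum_{t=1}^Tf_t(\sigma_u(y_t),y_t)\le F_T(u,v(u))+\delta T\le H(u)+\delta T .
\]
Lemma~\ref{lem:volume} applies to $H$, and $\min H=\val(F_T)$. So \eqref{eq:mass} gives
\[
1\ge\tfrac12(T+1)^{-m}e^{\alpha[L-\val(F_T)-\delta T]},
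\]
which is the bound on $\vreg_T$.

(b) Fix $\theta<\delta$. By Definition~\ref{def:defect}, there is $u\in\cx$ such that
\begin{equation}\label{eq:attack}
\forall v\ \ \exists y\ \ \forall x\ \ \exists f\in\cf:\qquad f(x,y)-f(u,v)>\theta .
\end{equation}
In round $t$, let $v_t$ be the mean of the distribution on $\cy$ with density proportional to $e^{\alpha F_{t-1}(u,\cdot)}$, where $F_0=0$. Player 2 announces the $y_t$ that \eqref{eq:attack} gives for $v_t$. After seeing $x_t$, the environment picks the $f_t$ that \eqref{eq:attack} gives.

Let $Z_t=\E\,e^{\alpha F_t(u,V)}$ with $V$ uniform on $\cy$. Since $e^{\alpha f_t(u,\cdot)}$ is concave, Jensen's inequality gives $e^{\alpha f_t(u,v_t)}\ge Z_t/Z_{t-1}$. Lemma~\ref{lem:volume} for $-F_T(u,\cdot)$ then yields
\[
\sum_{t=1}^Tf_t(u,v_t)\ge\frac{\ln Z_T}\alpha\ge\max_vF_T(u,v)-\frac n\alpha\ln(T+1)\ge\val(F_T)-\frac n\alpha\ln(T+1).
\]
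With \eqref{eq:attack}, this gives $\vreg_T\ge\theta T-\frac n\alpha\ln(T+1)$ against every strategy. Let $\theta\to\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
(a) As in the previous proof, $y_t$ is interior and $\widetilde\nu_t$ is a probability measure. By Lemma~\ref{lem:tangent} for $-f_t(x_t,\cdot)$, the factor in \eqref{eq:share} is at least $e^{\alpha[f_t(x_t,v)-f_t(x_t,y_t)]}$.

Fix $1\le r\le s\le T$. We have $\nu_r\ge\nu_1/r$ and $\nu_{t+1}\ge\frac t{t+1}\widetilde\nu_t$. Since $\frac1r\prod_{t=r}^{s-1}\frac t{t+1}=\frac1s$,
\[
1=\widetilde\nu_s(\cy)\ge\frac1s\int\exp\Big(\alpha\sum_{t=r}^s\big[f_t(x_t,v)-f_t(x_t,y_t)\big]\Big)\,d\nu_1(v).
\]
Lemma~\ref{lem:volume} now gives
\begin{equation}\label{eq:interval}
\max_v\sum_{t=r}^s\big[f_t(x_t,v)-f_t(x_t,y_t)\big]\le\frac{n+1}\alpha\ln(T+1).
\end{equation}
A sequence with at most $S$ switches is constant on each of at most $S+1$ intervals. Summing \eqref{eq:interval} over them and adding Theorem~\ref{thm:main}(a) bounds $\sreg_T(S)$. The case $r=1$, $s=T$ bounds $\Reg_T^2$. The static duality gap is at most $\Reg^1_T+\Reg^2_T$.

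(b) By Theorem~\ref{thm:defect}, $\val$ is not concave on $\conv\cf$. So there are $P_1,P_2\in\conv\cf$ and $p\in(0,1)$ such that $P=pP_1+(1-p)P_2$ satisfies
\[
2c:=p\val(P_1)+(1-p)\val(P_2)-\val(P)>0 .
\]
Draw the $f_t$ independently from two finitely supported distributions on $\cf$, with mean $P_1$ for $t\le pT$ and mean $P_2$ afterwards. In phase $k$, let $v_t$ be a fixed maximizer of $\min_xP_k(x,\cdot)$. Since $x_t$ is independent of $f_t$, we have $\E f_t(x_t,v_t)\ge\val(P_k)$.

Only finitely many bounded functions occur, so $\E\|F_T-TP\|_\infty=O(\sqrt T)$. The value is $1$-Lipschitz in this norm. Hence $\E\,\sreg_T(1)\ge2cT-O(\sqrt T)$, with a constant that does not depend on the strategy. Some realization of $(f_t)$ gives at least this expected regret.
\end{proof}

\subsection{Proofs for two-player portfolio selection}\label{app:portfolio}

\paragraph{The constants in Example~\ref{ex:ratio}.}
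In the first game, $e^{-f}$ is linear in $x$, and $e^{f}$ is a multiple of a weighted harmonic mean of the $y_i$, which is concave. In the second, $e^{-f/N}$ is the geometric mean of functions affine in $x$. Likewise $e^{f/N}$ is the geometric mean of the functions $y_i/(y_i+a_ix_i)$, which are concave in $y$. For the third, $h(z)=c/(c+z)$ satisfies $h''\ge2(h')^2$ when $c,z\ge0$ and $c+z>0$, so it is $2$-exponentially concave. Up to additive constants, $f(\cdot,y)$ and $-f(x,\cdot)$ are convex combinations of such functions of $z=a_ix_i$ or $z=y_i$.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
For a vector $k$ of nonnegative integers with sum $T$, write $z^k=\prod_iz_i^{k_i}$, with $0^0=1$. Put
\[
J(k)=\max_{u\in\Delta_N}u^k,\qquad E(k)=\max_{y\in\cy}y^k .
\]
For $w\in\cy^\circ$ and $y\in\cy$, the coordinates of $w\circ y$ sum to at most one. Therefore
\begin{equation}\label{eq:mono}
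w^k\le J(k)/E(k)\qquad\text{for all }w\in\cy^\circ .
\end{equation}
Taking $y=v(u)$ from \eqref{eq:factor} in the definition of $W^*_T$ gives
\begin{equation}\label{eq:bench}
W_T^*\le\max_{w\in\cy^\circ}\prod_{t=1}^T\ang{a_t,w}.
\end{equation}

\textbf{Lower bound.} Let $a_t$ be the unit vector $e_{j_t}$, and let $k$ count the symbols of $j=(j_1,\dots,j_T)$. Any strategy defines a probability distribution $Q(j)=\prod_tx_{t,j_t}$ on these sequences. We have $W_T=Q(j)/E(k)$ and $W_T^*=J(k)/E(k)$. Since $\sum_jJ(k)=\Sh_T$, some $j$ has $W^*_T/W_T=J(k)/Q(j)\ge\Sh_T$.

\textbf{Upper bound.} Let $\cd$ be the Dirichlet$(\frac12,\dots,\frac12)$ distribution on $\Delta_N$, and let $c_T=2(T+1)^{(N-1)/2}$. \citet{CO96} proved that
\[
\int u^k\,d\cd(u)\ge J(k)/c_T\qquad\text{for all }k\text{ with sum }T .
\]
On the open simplex, $v(u)$ is unique and continuous, and $w(u)>0$. We have $u^k=w(u)^kv(u)^k$, with $v(u)^k\le E(k)$ and $w(u)^k\le J(k)/E(k)$. Consequently
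\[
\int w(u)^k\,d\cd\ge\frac{J(k)}{c_TE(k)}\ge\frac1{c_T}\max_{w\in\cy^\circ}w^k,\qquad\int v(u)^k\,d\cd\ge\frac{E(k)}{c_T}.
\]
So every homogeneous polynomial $q$ of degree $T$ with nonnegative coefficients satisfies
\begin{equation}\label{eq:poly}
\max_{\cy^\circ}q\le c_T\int q(w(u))\,d\cd,\qquad\max_{\cy}q\le c_T\int q(v(u))\,d\cd .
\end{equation}

The investor runs two mixtures and plays their normalized product:
\[
w_t=\frac{\int w(u)\prod_{s<t}\ang{a_s,w(u)}\,d\cd}{\int\prod_{s<t}\ang{a_s,w(u)}\,d\cd},\qquad
y_t=\frac{\int v(u)\prod_{s<t}\ang{b_s,v(u)}\,d\cd}{\int\prod_{s<t}\ang{b_s,v(u)}\,d\cd},\qquad
x_t=\frac{w_t\circ y_t}{\ang{w_t,y_t}},
\]
where $b_s=a_s\circ w_s/y_s$. The products $\prod_t\ang{a_t,w_t}$ and $\prod_t\ang{b_t,y_t}$ telescope. By \eqref{eq:bench} and \eqref{eq:poly},
\begin{equation}\label{eq:two}
\prod_t\ang{a_t,w_t}\ge\frac{W_T^*}{c_T},\qquad\prod_t\ang{b_t,y_t}\ge\frac1{c_T}\max_{y\in\cy}\prod_t\ang{b_t,y}.
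\end{equation}
By convexity, $w_t\in\cy^\circ$ and $y_t\in\cy$, so $x_t\ge w_t\circ y_t$. For every $y\in\cy$, the Cauchy--Schwarz inequality gives
\[
\ang{a_t,x_t/y}\,\ang{b_t,y}\ge\Big(\sum_ia_{t,i}w_{t,i}\frac{y_{t,i}}{y_i}\Big)\Big(\sum_ia_{t,i}w_{t,i}\frac{y_i}{y_{t,i}}\Big)\ge\ang{a_t,w_t}^2=\ang{a_t,w_t}\ang{b_t,y_t}.
\]
Multiplying over $t$ and using \eqref{eq:two} yields $W_T\ge W_T^*/c_T^2$, which is the upper bound.

\textbf{Two assets.} After $t$ rounds, put $\phi_t(w)=\prod_{s\le t}\ang{a_s,w}$ and $\chi_t(y)=\prod_{s\le t}\ang{a_s,x_s/y}^{-1}$. For $0\le i\le T-t$, define
\[
A_t(i)=\max_{w\in\cy^\circ}\phi_t(w)\,w_1^iw_2^{T-t-i},\qquad B_t(i)=\max_{y\in\cy}\chi_t(y)\,y_1^iy_2^{T-t-i},
\]
and let
\[
\Phi_t=\sum_{i=0}^{T-t}\binom{T-t}{i}A_t(i)B_t(i).
\]
By \eqref{eq:mono}, $\Phi_0\le\Sh_T$. By \eqref{eq:bench}, $\Phi_T\ge W_T^*/W_T$. It therefore suffices to choose strictly positive portfolios for which $\Phi_{t+1}\le\Phi_t$ whatever $a_{t+1}$ is.

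Fix $t<T$, and write $r=T-t-1$, $A=A_t$ and $B=B_t$. Both sequences are positive and finite. They are also log-convex: evaluating at a maximizer for $A(i)$ gives $A(i)^2\le A(i-1)A(i+1)$, and likewise for $B$. In round $t+1$, play $(z_1,z_2)$ with
\[
z_1=\frac1{\Phi_t}\sum_{i=0}^r\binom riA(i+1)B(i+1),\qquad z_2=\frac1{\Phi_t}\sum_{i=0}^r\binom riA(i)B(i).
\]
These are positive, and they sum to one by Pascal's rule.

Let $a_{t+1}=(\gamma_1,\gamma_2)$. For $0\le i\le r$, we have $A_{t+1}(i)\le\gamma_1A(i+1)+\gamma_2A(i)$. For every $y\in\cy$,
\[
\frac1{\chi_{t+1}(y)y_1^iy_2^{r-i}}=\frac{\gamma_1z_1}{\chi_t(y)y_1^{i+1}y_2^{r-i}}+\frac{\gamma_2z_2}{\chi_t(y)y_1^{i}y_2^{r+1-i}}\ge\frac{\gamma_1z_1}{B(i+1)}+\frac{\gamma_2z_2}{B(i)} .
\]
Together, these give $A_{t+1}(i)B_{t+1}(i)\le p_iU_i+(1-p_i)L_i$, where
\[
U_i=\frac{A(i+1)B(i+1)}{z_1},\qquad L_i=\frac{A(i)B(i)}{z_2},\qquad p_i=\frac{\gamma_1z_1}{\gamma_1z_1+\gamma_2z_2B(i+1)/B(i)} .
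\]
Our choice of $z$ makes $\sum_i\binom riU_i=\sum_i\binom riL_i=\Phi_t$.

By log-convexity, $p_i$ is nonincreasing and $U_i/L_i$ is nondecreasing. Let $i_0$ be the first index with $U_i\ge L_i$, which exists because the two sums agree. Then $(p_i-p_{i_0})(U_i-L_i)\le0$ for all $i$. Hence
\[
\Phi_{t+1}\le\Phi_t+\sum_i\binom rip_i(U_i-L_i)=\Phi_t+\sum_i\binom ri(p_i-p_{i_0})(U_i-L_i)\le\Phi_t .\qedhere
\]
\end{proof}

\section{Proofs for Time-Varying Games with a Positive Defect}\label{app:positive}

\begin{proof}[Proof of Proposition~\ref{prop:dsp}]
Draw $s\in\{-1,1\}$ uniformly, and let
\[
f_t(x,y)=\tfrac12x^2+xy-\tfrac12y^2+sy\,\mathbf 1\{t>T/2\}.
\]
The cumulative saddle point is $(x',y')=(-s/4,s/4)$. The function $g'_t$ changes once, by $s(y'-y)$, so $V_T=5/4$.

Every term of $\textup{DSP-Reg}_T$ is nonnegative. For $t\le T/2$, the term is at least
\[
f_t(x_t,y')-\min_xf_t(x,y')=\tfrac12(x_t+s/4)^2 .
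\]
In these rounds $x_t$ is independent of $s$, so the expectation is at least $1/32$. One of the two signs therefore gives expected regret at least $T/64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
(a) Put $\theta=1-\rho\kappa$ and $C=L_0^2(1+\ln T)/(2\theta\lambda)$. Let $G_k(y)=\sum_{t\le T_k}f_t(x_t,y)$ and $F^{(k)}=\sum_{t\in I_k}f_t$. At the start of block $k$, pick a maximizer $\hat y$ of $G_{k-1}$. By strong concavity,
\begin{equation}\label{eq:past}
G_{k-1}(y)\le\max G_{k-1}-\tfrac{\mu T_{k-1}}2\|y-\hat y\|^2\qquad\text{for all }y\in\cy .
\end{equation}
Within the block, run projected gradient descent from any point. Use the gradients $g_t=\nabla_xf_t(x_t,\hat y)$, with step $1/(\theta\lambda j)$ in the $j$th round of the block. For every $x\in\cx$, the projection inequality gives
\[
\ang{g_t,x_t-x}\le\tfrac{\theta\lambda j}2\big(\|x_t-x\|^2-\|x_{t+1}-x\|^2\big)+\tfrac{L_0^2}{2\theta\lambda j}.
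\]
Summing over the block,
\[
\sum_{t\in I_k}\Big[\ang{g_t,x_t-x}-\tfrac{\theta\lambda}2\|x_t-x\|^2\Big]\le C .
\]
For every $y\in\cy$, Assumption~\ref{asmp:sc} and Young's inequality give
\begin{align*}
f_t(x_t,y)-f_t(x,y)&\le\ang{g_t,x_t-x}+L_{xy}\|y-\hat y\|\,\|x_t-x\|-\tfrac\lambda2\|x_t-x\|^2\\
&\le\ang{g_t,x_t-x}-\tfrac{\theta\lambda}2\|x_t-x\|^2+\tfrac{\mu}{2\rho}\|y-\hat y\|^2,
\end{align*}
because $L_{xy}^2/((1-\theta)\lambda)=\mu/\rho$. If $|I_k|\le\rho T_{k-1}$, we obtain
\begin{equation}\label{eq:block}
\sum_{t\in I_k}f_t(x_t,y)\le F^{(k)}(x,y)+C+\tfrac{\mu T_{k-1}}2\|y-\hat y\|^2 .
\end{equation}
Otherwise the block has one round. Then \eqref{eq:block} still holds, since strong convexity gives $f_t(x_t,y)-f_t(x,y)\le L_0^2/(2\lambda)\le C$.

Let $x$ minimize $\max_yF^{(k)}(\cdot,y)$, and add \eqref{eq:past} to \eqref{eq:block}. This gives $\max G_k\le\max G_{k-1}+\val(F^{(k)})+C$. Summing over $k$ proves (a).

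(b) Choose $\tau\in(0,1)$ with $\rho\kappa\tau^2>1$. Write $p=T_{K-1}$, $q=|I_K|$ and $r=\lfloor\tau q\rfloor$, so that $T=p+q$. Let $f^0=\frac\lambda2x^2-\frac\mu2y^2$, let $s$ be a uniform sign, and let $b=\mu\min\{1,\lambda/L_{xy}\}$. Define
\[
f_t=\begin{cases}f^0,&t\le p,\\ f^0+L_{xy}\,xy,&p<t\le p+r,\\ f^0+sby,&p+r<t\le T,\end{cases}\qquad\text{and}\qquad\beta=(q-r)b .
\]
The first $K-1$ blocks have value zero. The last block has the saddle point
\[
y=\frac{s\beta}{\mu(q+\kappa r^2/q)},\qquad x=-\frac{L_{xy}r}{\lambda q}\,y,
\]
which lies in the square by the choice of $b$. Its value is $\beta^2/\big(2\mu(q+\kappa r^2/q)\big)$.

Now evaluate player 1's actions against the fixed opponent $y=s\beta/(\mu T)\in[-1,1]$. Dropping the nonnegative terms $\lambda x_t^2/2$,
\[
\sum_{t=1}^Tf_t(x_t,y)\ge\frac{\beta^2}{2\mu T}+s\,\frac{\beta L_{xy}}{\mu T}\sum_{t=p+1}^{p+r}x_t .
\]
The actions in the last sum are independent of $s$, so that term has mean zero. Hence
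\[
\E\,\breg_T\ge\frac{\beta^2}{2\mu}\Big(\frac1{q+p}-\frac1{q+\kappa r^2/q}\Big).
\]
As $K\to\infty$, we have $q/p\to\rho$, $\beta=\Theta(T)$ and $\kappa r^2/(qp)\to\rho\kappa\tau^2>1$. The right side is therefore $\Omega(T)$, and one of the two signs attains it.
\end{proof}

\end{document}
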